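# Minimax-Optimal Backpropagation in Forward Time via Cascaded Adjoint Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through time (BPTT) assigns credit through the adjoint, an error signal that depends on the future. We ask how accurately this signal can be produced at the present instant, without stored activations, a second phase, or a sensitivity matrix. Existing rules of this kind have a fixed approximation error. We answer the question for contracting recurrent networks. Our method, cascaded adjoint refinement (CAR), runs $k$ error vectors forward in time and uses only the current Jacobian. On a scale of smoothness classes ranging from once-differentiable to analytic signals, CAR attains the minimax error of all causal rules, up to absolute constants in the error and in the time scale of the signal. This error is zero if and only if the class is quasi-analytic. In particular, for analytic inputs of any speed, CAR converges to the exact adjoint as $k$ grows. For signals holomorphic in a strip of half-width $r$, its error is $O(k^{-2r/\pi})$, and the exponent is sharp.

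## 1 Introduction

BPTT (Werbos, 1990) records the activity of a recurrent network and revisits it in reverse order. This is a poor fit for systems that learn while they run, such as analog hardware and neural circuits (Lillicrap and Santoro, 2019). Real-time recurrent learning (RTRL; Williams and Zipser, 1989) runs forward, but stores $np$ sensitivities for $n$ units and $p$ parameters. A recent comparison of memory-efficient learning rules finds that the online ones are all inexact, while the exact ones need a second phase (Dauphin and Pourcel, 2026).

Formally, consider a network and a loss
$$\dot h=F(h,x(t),\theta),\qquad \mathcal L_T(\theta;x)=\frac1T\int_0^T G(h(t),x(t))\,dt, \tag{1}$$
where $x$ contains the inputs and targets. Along the trajectory, put $A=\partial_hF$, $B=\partial_\theta F$ and $v=\nabla_hG$. The gradient is the time average of $B^\top\lambda$, where the adjoint $\lambda$ solves
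$$-\dot\lambda=A^\top\lambda+v \tag{2}$$
backward in time (Pearlmutter, 1989). If $\lambda(t)$ were available at time $t$, learning would need no record of the past. *How accurately can $\lambda(t)$ be computed at time $t$, and can the best accuracy be reached with memory linear in $n$?*

### 1.1 Main contributions

**A forward-time scheme of arbitrary accuracy.** CAR is a chain of $k$ stable error networks. Each holds one vector in $\mathbb R^n$ and uses one product with the current $A^\top$. The Jacobians may be nonsymmetric, time-varying and noncommuting.

**The minimax error.** Take the forgetting time of the network as the unit of time. Suppose the $j$-th derivatives of $A$ and $v$ are bounded by $j!/(\rho_1\cdots\rho_j)$, with $\rho_j$ nonincreasing. We prove that the smallest worst-case error $\mathcal E^*$ of any causal rule satisfies
$$\frac14\prod_{j\ge1}\Big(1+\frac{2\rho_j}{j}\Big)^{-1}\le\mathcal E^*\le4\prod_{j\ge1}\Big(1+\frac{\rho_j}{240j}\Big)^{-1}.$$
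The lower bound allows unlimited memory and computation, and CAR gives the upper bound. Hence arbitrary accuracy is possible exactly when $\sum_j\rho_j/j=\infty$. The input need not be slower than the network.

**A sharp exponent.** For signals holomorphic in a strip of half-width $r$, CAR has error $O(k^{-2r/\pi})$. No linear filter with $k$ states does better, even for one unit. With observations of precision $e^{-b}$, the minimax error of all causal rules is $b^{-2r/\pi+o(1)}$, and CAR attains it.

**A guarantee for learning.** Smooth inputs give smooth Jacobians in nonlinear networks. This yields a bound on the gradient error and a stationarity guarantee for training.

| Method | Extra memory | Revisits the past | Accuracy |
|---|---|---|---|
| BPTT | $O(nT)$ | yes | exact |
| RTRL | $O(np)$ | no | exact |
| UORO (Tallec and Ollivier, 2018) | $O(n+p)$ | no | unbiased, noisy |
| Recurrent backpropagation run online | $O(n)$ | no | exact for static inputs |
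| GLE (Ellenberger et al., 2024) | $O(n)$ | no | correct phase, inexact gain |
| **CAR (this paper)** | $O(kn)$ | no | error $\to0$ as $k\to\infty$ for analytic inputs |

*Table 1: Methods for temporal credit assignment. Memory excludes the parameters and their update.*

### 1.2 Related work

**Online recurrent learning.** Randomized compressions of RTRL are unbiased but add variance (Tallec and Ollivier, 2018; Benzing et al., 2019; Cooijmans and Martens, 2019). Eligibility traces drop recurrent paths (Murray, 2019; Bellec et al., 2020). Exact RTRL is cheap for a single layer with elementwise recurrence (Irie et al., 2024). When a backward pass is allowed, interpolation of a smooth trajectory reduces its storage cost (Daulbaev et al., 2020).

**Forward approximations of the adjoint.** Recurrent backpropagation integrates the error equation forward and is exact at equilibrium (Almeida, 1987; Pineda, 1987). Such a recursion is run along moving iterates in piggyback differentiation (Griewank and Faure, 2002) and in federated hypergradient estimation (Xiao and Ji, 2023). Each stage of CAR contains one recursion of this type. Synthetic gradients predict the adjoint with a learned model (Jaderberg et al., 2017). The closest work is generalized latent equilibrium (GLE; Ellenberger et al., 2024), which uses a look-ahead operator. To our knowledge, no earlier rule of this kind has a guarantee of arbitrary accuracy or a matching lower bound.

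**Prediction and quasi-analyticity.** For constant scalar $A$, our question belongs to linear prediction theory (Dym and McKean, 1976). Dokuchaev (2010) approximates anticausal convolutions causally when the spectrum decays exponentially. Trefethen (2020) quantifies the loss of precision in analytic continuation along a strip. Our divergence condition is that of the Denjoy–Carleman theorem, and our hard signals adapt its infinite-convolution construction (Hörmander, 1983, §1.3). Our energy is in the spirit of Bang (1953), and our splitting resembles the shifted iterations of Peaceman and Rachford (1955). The new difficulty is that the kernel of (2) is an unknown time-varying matrix product, accessible only through its present factor.

**Notations.** Norms are Euclidean or operator norms, and $\|f\|_\infty=\sup_t\|f(t)\|$. We write $D=d/dt$ and $M=-A^\top$. The imaginary unit is $\mathrm i$.

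## 2 Causal Adjoint Computation

### 2.1 The Adjoint and Existing Approaches

Equation (2) reads $(M-D)\lambda=v$. Take one unit with $A=-1$ and $v=e^{\mathrm i\omega t}$, so that $\lambda=v/(1-\mathrm i\omega)$.

Recurrent backpropagation solves $(M+D)\hat\lambda=v$. Its output $v/(1+\mathrm i\omega)$ has the right gain and the wrong phase. The look-ahead operator $1+D$ gives $(1+\mathrm i\omega)v$. This has the right phase, but its gain is too large by the factor $1+\omega^2$.

### 2.2 Our Method: Cascaded Adjoint Refinement

**Challenges in higher-order correction.** The natural extension is the adiabatic series $\sum_j(M^{-1}D)^jM^{-1}v$. In the example it equals $\sum_j(\mathrm i\omega)^jv$, which diverges for $|\omega|>1$. A nonlinear network generates arbitrarily high harmonics even from a slow input. Such series are therefore in general only asymptotic (Nenciu, 1993).

**Our idea.** We take many short look-ahead steps. For any $\gamma,\nu>0$, the adjoint satisfies
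$$(I+\gamma M+\nu D)\lambda=(I+(\gamma+\nu)D)\lambda+\gamma v.$$
The operator on the left has a stable causal inverse. Starting from $\lambda_0=0$, we iterate
$$(I+\gamma_iM+\nu_iD)\lambda_i=(I+(\gamma_i+\nu_i)D)\lambda_{i-1}+\gamma_iv, \tag{3}$$
with $0<\nu_i\le\gamma_i$. The errors $e_i=\lambda-\lambda_i$ obey
$$(I+\gamma_iM+\nu_iD)e_i=(I+(\gamma_i+\nu_i)D)e_{i-1},\qquad e_0=\lambda. \tag{4}$$

The left side contracts the error to first order in $\gamma_i$. The right side enlarges it only to second order, because a bounded signal is orthogonal to its derivative on average. Steps with a divergent sum and a convergent sum of squares can therefore remove the error entirely.

**Proposed CAR.** A change of variables removes all differentiation from (3), and all stages run simultaneously with the network.

> **Algorithm 1 (CAR).** Keep states $s_1,\dots,s_k\in\mathbb R^n$. Set $\lambda_0=0$ and $p_i=1+\gamma_i/\nu_i$. For $i=1,\dots,k$, integrate forward
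> $$\lambda_i=s_i+p_i\lambda_{i-1},\qquad \nu_i\dot s_i=\lambda_{i-1}-\lambda_i+\gamma_i\big(A(t)^\top\lambda_i+v(t)\big).$$
> Output $\lambda_k(t)$.

**Technical challenges.** First, differentiation does not commute with $M(t)$, so (4) cannot be analyzed one frequency at a time. Second, the estimate for each stage uses one more derivative of the preceding error. We construct energies that change from stage to stage, absorb this derivative, and control the commutators uniformly in $k$.

## 3 Proposed Algorithm

For training, the output of CAR is multiplied by the current $B^\top$ and accumulated. A short initial period is skipped while the cascade settles.

> **Algorithm 2 (training with CAR).** For episodes $m=0,\dots,N-1$:
> 1. Draw an input $x$. Set $h(0)=0$ and all $s_i(0)=0$.
> 2. Run (1) with $\theta_m$, together with Algorithm 1, on $[0,T]$. Accumulate $\hat g=\frac1T\int_{T_0}^TB^\top\lambda_k\,dt$.
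> 3. Set $\theta_{m+1}=\theta_m-\alpha\hat g$.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Definition 1 (causal rules).** A pair $(A,v)$ is *admissible* if it is bounded and continuous on $\mathbb R$, $\|v\|_\infty\le1$, and
$$\langle A(t)z,z\rangle\le-\|z\|^2\quad\text{for all }t,z. \tag{5}$$
Its adjoint is the unique bounded solution of (2). A *causal rule* is a measurable map whose output $\hat\lambda(t)$ depends only on its observations up to time $t$. Unless stated otherwise, it observes $(A,v)$ exactly. Its error is
$$\operatorname{err}(\hat\lambda)=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|\hat\lambda-\lambda\|^2dt\Big)^{1/2}.$$

By Cauchy–Schwarz, the long-run gradient error is at most $\|B\|_\infty\operatorname{err}(\hat\lambda)$. In the analysis, $\lambda_k$ denotes the unique bounded solution of Algorithm 1 on $\mathbb R$. Proposition 2 covers a start from zero.

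**Definition 2 (smoothness profiles).** A *profile* is a sequence $\rho_1\ge\rho_2\ge\dots\ge0$ with $\rho_1>0$. Put
$$R_0=1,\qquad R_j=\rho_1\cdots\rho_j,\qquad P_k(c)=\prod_{j=1}^k\Big(1+\frac{c\rho_j}{j}\Big)^{-1}.$$
A function $f$ *has profile* $\rho$ if $f\in C^j$ and $\|f^{(j)}\|_\infty\le j!/R_j$ whenever $j\ge1$ and $\rho_j>0$. The class $\mathcal C(\rho)$ consists of the admissible pairs in which $A$ and $v$ have profile $\rho$.

Constant profiles describe analytic signals. Profiles that end in zeros describe finite smoothness.

**Definition 3 (strip class).** The class $\mathcal H(r)$ consists of the admissible pairs with bounded holomorphic extensions to $|\operatorname{Im}t|<r$ that satisfy there $\|v\|\le1$ and $\operatorname{Re}\langle Az,z\rangle\le-\|z\|^2$ for all $z\in\mathbb C^n$.

The following assumptions are used only in Section 4.4. They are imposed on the region $\|x\|\le1$, $\|h\|\le2L$, where $L\ge1$.

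**Assumption 1.** The Jacobian $\partial_hF$ satisfies (5). Also $\|F(0,0,\theta)\|\le L$, $\|\partial_\theta F\|\le L_B$ and $\|\nabla_hG\|\le1$.

**Assumption 2.** The maps $F$ and $G$ are smooth. For every $m\ge1$, their $m$-th derivatives in $(h,x)$ have multilinear operator norm at most $L^mm!$.

An example is $F=(-h+W\tanh h+Ux)/(1-\varsigma)$ with $\|W\|\le\varsigma<1$ and a rescaled squared loss. Its constants depend on operator norms and not on $n$.

### 4.2 Estimation Properties of CAR

Fix $t_0$. Let $\|\cdot\|_\varphi$ be the $L^2$ norm for the probability density $\varphi(t)=\frac18e^{-|t-t_0|/4}$. For a finite set $S$ of stages, let $\sigma_j(S)$ be the $j$-th elementary symmetric polynomial of the numbers $q_i=\frac92\gamma_i^2$, $i\in S$, with $\sigma_0=1$. Our energy is
$$\mathcal N_S(f)^2=\sum_{j=0}^{|S|}\sigma_j(S)\,\|f^{(j)}\|_\varphi^2.$$
In the proof, $S$ is the set of stages not yet applied.

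**Lemma 1 (energy weights).** If $\gamma_i\le\rho_i/(48i)$ for all $i\in S$, then for $1\le l\le j\le|S|$,
$$\frac{j!}{(j-l)!}\sqrt{\sigma_j(S)}\le4^{-l}R_l\sqrt{\sigma_{j-l}(S)}.$$

This makes the commutators smaller than the contraction and gives the following descent property.

**Lemma 2 (one-stage descent).** Let $(A,v)\in\mathcal C(\rho)$ and $\rho_k>0$. Let $S\subset\{1,\dots,k\}$ satisfy the hypothesis of Lemma 1. If $i\le k$, $i\notin S$ and $\nu_i=\gamma_i$, then
$$\mathcal N_S(e_i)\le(1+\gamma_i/5)^{-1}\,\mathcal N_{S\cup\{i\}}(e_{i-1}).$$

**Theorem 1.** Let $(A,v)\in\mathcal C(\rho)$ and $\rho_k>0$. Choose $\gamma_i=\nu_i=\rho_i/(48i)$. On every interval $\mathcal I$ of length one,
$$\Big(\int_{\mathcal I}\|\lambda_k-\lambda\|^2dt\Big)^{1/2}\le4P_k(1/240).$$
In particular, $\operatorname{err}(\lambda_k)\le4P_k(1/240)$.

The bound depends on neither $n$ nor $\|A\|_\infty$. The steps do not depend on $k$, so stages can be appended to an existing cascade.

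There is also a discrete-time version. Suppose the step Jacobians satisfy $\|J_t\|\le1-1/\tau$ for an integer $\tau\ge1$. Put $A_t=\tau(J_t-I)$ and $(Df)_t=\tau(f_t-f_{t-1})$. The BPTT recursion $\lambda_{t-1}=J_t^\top\lambda_t+v_t/\tau$ again reads $(M-D)\lambda=v$.

**Proposition 1 (discrete time).** Suppose $\|v\|_\infty\le1$ and $\|D^jA\|_\infty,\|D^jv\|_\infty\le j!/R_j$ for $1\le j\le k$. Use (3) with the steps of Theorem 1, and assume $\gamma_k\ge4/\tau$. Then the root mean square error over any $\tau$ consecutive steps is at most $4P_k(1/240)$.

Here each stage solves a linear system with matrix $(2+1/(\gamma_i\tau))I-J_t^\top$. The proposition assumes exact solves. Fixed-point iteration halves the error of a solve with each product by the current $J_t^\top$.

**Proposition 2 (perturbations and initialization).** Let $(A,v)$ be admissible. Let $\tilde\lambda_k$ be the output of Algorithm 1 started from zero at time $0$ and driven by a continuous pair $(\tilde A,\tilde v)$. Suppose $\tilde A$ satisfies (5), $\|A\|_\infty,\|\tilde A\|_\infty\le\kappa$, and
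$$\|\tilde A(t)-A(t)\|+\|\tilde v(t)-v(t)\|\le\zeta(t):=\eta+Ke^{-t/2}\qquad(t\ge0),$$
where $\eta\ge0$ and $K\ge1$. Then $\|\tilde\lambda_k(t)-\lambda_k(t)\|\le\zeta(t)\prod_{i\le k}(9\kappa p_i)$ for $t\ge0$.

### 4.3 Lower Bounds and Sharp Rates

Our lower bounds use one unit with $A\equiv-1$. Taking $G=hx$ gives $v=x$, so access to past inputs does not help.

A *$k$-state filter* is the bounded solution of $\dot s=Hs+\mathbf bv$, $\hat\lambda=\mathbf c^\top s$, where all eigenvalues of $H\in\mathbb R^{k\times k}$ have negative real part. On this unit, CAR with $k$ stages is a $k$-state filter.

**Theorem 2.** For every profile $\rho$:

1. Every causal rule has worst-case error at least $\frac14P_\infty(2)$ on $\mathcal C(\rho)$.
2. If $\rho_k>0$, every $k$-state filter has worst-case error at least $\frac13P_k(240)$ on the pairs $(-1,v)\in\mathcal C(\rho)$.

**Corollary 1.** The infimum $\mathcal E^*$ over causal rules of the worst-case error on $\mathcal C(\rho)$ satisfies
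$$\tfrac14P_\infty(2)\le\mathcal E^*\le4P_\infty(1/240).$$
Thus $\mathcal E^*=0$ if and only if $\sum_j\rho_j/j=\infty$. Moreover, the single choice $\gamma_i=\nu_i=1/(i\log(i+1))$ gives $\operatorname{err}(\lambda_k)\to0$ for every admissible pair that has some constant profile.

The last statement requires no knowledge of the speed of an analytic signal. On the strip class we can also identify the exponent exactly.

**Theorem 3.** Let $a=2r/\pi$. Choose $\gamma_i=a/(i+1)$ and $\nu_i=a/(i(i+1))$.

1. On $\mathcal H(r)$,
$$\operatorname{err}(\lambda_k)\le\prod_{i=1}^k\Big(1+\frac a{i+1}\Big)^{-1}\sim\Gamma(2+a)\,k^{-a}.$$
2. Every $k$-state filter has worst-case error at least $c_rk^{-a}$ on the pairs $(-1,v)\in\mathcal H(r)$, where $c_r>0$ depends only on $r$.
3. Fix $\kappa\ge1$ and restrict $\mathcal H(r)$ to $\|A\|_\infty\le\kappa$. Suppose the rule observes only a continuous pair $(\tilde A,\tilde v)$, where $\tilde A$ satisfies (5), $\|\tilde A\|_\infty\le\kappa$, and $\|\tilde A-A\|+\|\tilde v-v\|\le e^{-b}$ at all times. As $b\to\infty$, the minimax error of all causal rules is $b^{-a+o(1)}$. CAR attains this with $k=\lfloor b/(2\log b)\rfloor$.

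By part 3, the high precision that a long cascade needs is required by the problem itself.

### 4.4 Convergence Analysis for Training

Put $\vartheta=1/(32L^3)$.

**Proposition 3 (smooth inputs give smooth Jacobians).** Suppose Assumptions 1–2 hold, $\|x\|_\infty\le1$, and $x$ has profile $\rho$. Then (1) has a unique trajectory on $\mathbb R$ with $\|h\|_\infty\le2L$. Along it, $(A,v)\in\mathcal C(\vartheta\rho)$.

**Corollary 2.** In this setting, let $\rho_k>0$, $\gamma_i=\nu_i=\vartheta\rho_i/(48i)$ and $T_0=\lceil2k\log(18L)\rceil$. For every integer $T\ge T_0$, the estimate in Algorithm 2 satisfies
$$\|\hat g-\nabla\mathcal L_T(\theta;x)\|\le\varepsilon:=L_B\Big(4P_k(\vartheta/240)+\frac{T_0+21L^3}{T}\Big).$$
Suppose further that the assumptions hold for all $\theta$ and that the episodes are i.i.d. inputs of this kind. Let $\mathcal L=\mathbb E_x\mathcal L_T$ have a $\Lambda$-Lipschitz gradient, with $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. Then
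$$\frac1N\sum_{m<N}\mathbb E\|\nabla\mathcal L(\theta_m)\|^2\le\frac{2\Delta}{\alpha N}+\alpha\Lambda(L_B+\varepsilon)^2+\varepsilon^2.$$

With $\alpha\asymp N^{-1/2}$, this is the usual stochastic gradient rate plus $\varepsilon^2$. For quasi-analytic inputs, increasing $k$ and then $T$ makes $\varepsilon$ arbitrarily small.

## 5 Examples

Let $\delta$ be the ratio of the forgetting time of the network to the time scale of the signal.

**Finite smoothness.** Take $\rho_j=1/\delta$ for $j\le m$ and $\rho_j=0$ afterwards. For $\delta\le1$ the minimax error is $\Theta_m(\delta^m)$. CAR attains it with $m$ stages, and no filter with fewer states has this order.

**Gevrey smoothness.** Take $\rho_j=j^{1-\beta}/\delta$ with $\beta>1$. Comparison with an integral gives $-\log P_\infty(c)=\Theta_{\beta,c}(\delta^{-1/\beta})$ as $\delta\to0$. The minimax error is $\exp(-\Theta(\delta^{-1/\beta}))$, and $\lceil\delta^{-1/\beta}\rceil$ stages attain this order.

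**Analytic signals of moderate speed.** On $\mathcal H(\pi)$, the signal and the network have comparable time scales. Theorem 3 gives error at most $6/((k+2)(k+3))$.

## 6 Conclusions

For contracting networks, the adjoint can be computed in forward time to arbitrary accuracy exactly on the quasi-analytic smoothness classes. A cascade with memory linear in the number of units attains the optimal error.

The method needs products with the transposed Jacobian, and the constants in Theorems 1 and 2 are not optimized. The lower bounds concern the instantaneous adjoint. They do not restrict methods that assign credit later, such as BPTT and RTRL, and they do not exclude cancellation in the time average against a particular $B$. We have not evaluated CAR experimentally.

# Supplementary Materials

## A Notations and a Basic Estimate

Put $\ell_j=\rho_j/j$, so that $j!/R_j=1/(\ell_1\cdots\ell_j)$. Monotonicity of the profile gives $R_{j+l}\le R_jR_l$.

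Let $Q(t)$ and $u(t)$ be bounded and continuous, with $\operatorname{Re}\langle Qz,z\rangle\ge c\|z\|^2$ and $c>0$. For real $\nu\ne0$, the equation $Qf+\nu\dot f=u$ has exactly one bounded solution, and
$$\|f\|_\infty\le\|u\|_\infty/c. \tag{6}$$
Indeed, the propagator contracts at rate $c/|\nu|$, forward in time if $\nu>0$ and backward if $\nu<0$. Variation of constants gives the claim, and shows that $f$ is causal when $\nu>0$.

If the hypotheses hold on a horizontal strip where $Q$ and $u$ are holomorphic, the same integral along horizontal lines converges uniformly. Hence $f$ is bounded and holomorphic there.

Stage $i$ of Algorithm 1 can be written as
$$\nu_i\dot s_i+(I+\gamma_iM)s_i=\gamma_iv-\big(p_i(I+\gamma_iM)-I\big)\lambda_{i-1}. \tag{7}$$
Thus $\lambda$ and all $\lambda_i$ are well defined, the $\lambda_i$ are causal, and $\|\lambda\|_\infty\le1$. If $A$ and $v$ have $k$ bounded continuous derivatives, the differential equations show that $\lambda$ and all $\lambda_i$ have $k+1$.

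## B Proofs for Section 4.2

### B.1 Proof of Lemma 1

We have $q_i\le c\rho_i^2/i^2$ with $c=1/512$. Let $m=\lceil j/2\rceil$. Every set of $j$ positive integers contains at least $j-m+1$ elements that are at least $m$. Removing one such element gives
$$(j-m+1)\sigma_j\le\sigma_{j-1}\sum_{i\in S,\ i\ge m}q_i\le\sigma_{j-1}\frac{c\rho_m^2}{m-1/2}.$$
Since $(j-m+1)(m-1/2)\ge j^2/4$,
$$j^2\sigma_j\le4c\,\rho_{\lceil j/2\rceil}^2\,\sigma_{j-1}. \tag{8}$$

Suppose $j\ge3l$. Apply (8) at $j,j-1,\dots,j-l+1$. These indices exceed $2l$, and $\rho_l^l\le R_l$. Hence
$$\Big(\frac{j!}{(j-l)!}\Big)^2\sigma_j\le(4c)^lR_l^2\sigma_{j-l}.$$

Suppose $j<3l$. The product of $\rho_i$ over any $l$ distinct indices is at most $R_l$. Therefore $\sigma_l\le R_l^2\hat\sigma_l$, where $\hat\sigma_l$ is the elementary symmetric polynomial of $(c/i^2)_{i\in S}$. Inequality (8) with $\rho\equiv1$ gives $(l!)^2\hat\sigma_l\le(4c)^l$. Splitting a $j$-element set in all possible ways gives $\binom jl\sigma_j\le\sigma_l\sigma_{j-l}$. Since $\binom jl\le8^l$,
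$$\Big(\frac{j!}{(j-l)!}\Big)^2\sigma_j\le\binom jl(l!)^2\sigma_l\sigma_{j-l}\le(32c)^lR_l^2\sigma_{j-l}.$$
Both cases give the claim, because $32c=1/16$. ∎

### B.2 Proof of Lemma 2

Write $\gamma=\gamma_i$, $e=e_i$ and $u=e_{i-1}+2\gamma\dot e_{i-1}$. Since $|\dot\varphi|\le\varphi/4$, integration by parts gives
$$|2\langle f,\dot f\rangle_\varphi|\le\tfrac14\|f\|_\varphi^2 \tag{9}$$
whenever $f$ and $\dot f$ are bounded. Bounding the cross term either by (9) or by Young's inequality gives
$$\|f+2\gamma\dot f\|_\varphi^2\le\chi\big(\|f\|_\varphi^2+q_i\|\dot f\|_\varphi^2\big),\qquad\chi=1+\min\{\gamma/2,1\}. \tag{10}$$
Apply this to each derivative of $e_{i-1}$. The identity $\sigma_j(S\cup\{i\})=\sigma_j(S)+q_i\sigma_{j-1}(S)$ yields
$$\mathcal N_S(u)\le\sqrt\chi\,\mathcal N_{S\cup\{i\}}(e_{i-1}). \tag{11}$$

Next, differentiate (4) $j$ times:
$$(I+\gamma M+\gamma D)e^{(j)}=u^{(j)}-\gamma\sum_{l=1}^j\binom jlM^{(l)}e^{(j-l)}. \tag{12}$$
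Take the inner product with $e^{(j)}$. By (5) and (9),
$$\Big(1+\frac{7\gamma}8\Big)\|e^{(j)}\|_\varphi\le\|u^{(j)}\|_\varphi+\gamma\sum_{l=1}^j\frac{j!}{(j-l)!\,R_l}\|e^{(j-l)}\|_\varphi.$$
Put $a_j=\sqrt{\sigma_j(S)}\,\|e^{(j)}\|_\varphi$. Lemma 1 gives
$$\Big(1+\frac{7\gamma}8\Big)a_j\le\sqrt{\sigma_j(S)}\,\|u^{(j)}\|_\varphi+\gamma\sum_{l=1}^j4^{-l}a_{j-l}.$$
Take Euclidean norms over $0\le j\le|S|$. The convolution has operator norm at most $1/3$, and $7/8-1/3\ge1/2$. Thus
$$(1+\gamma/2)\,\mathcal N_S(e)\le\mathcal N_S(u).$$

It remains to check that $\sqrt\chi\,(1+\gamma/5)\le1+\gamma/2$. For $\gamma\le2$, this follows from $(1+\gamma/5)^2\le1+\gamma/2$. For $\gamma\ge2$, it reads $\sqrt2(1+\gamma/5)\le1+\gamma/2$, which also holds. Combining with (11) proves the lemma. ∎

### B.3 Proof of Theorem 1

Let $b_j(f)=R_j\|f^{(j)}\|_\infty/j!$. Differentiate $(M-D)\lambda=v$ and apply (6). This gives $b_j(\lambda)\le1+\sum_{l<j}b_l(\lambda)$, so
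$$b_j(\lambda)\le2^j. \tag{13}$$
Lemma 1 with $l=j$ gives $\sqrt{\sigma_j}\le4^{-j}R_j/j!$. Hence $\mathcal N_{\{1,\dots,k\}}(\lambda)^2\le\sum_j4^{-j}\le4/3$.

Apply Lemma 2 with $S=\{i+1,\dots,k\}$ for $i=1,\dots,k$. We obtain
$$\|e_k\|_\varphi^2\le\tfrac43P_k(1/240)^2.$$
Take $t_0$ to be the midpoint of $\mathcal I$. On $\mathcal I$ we have $\varphi\ge e^{-1/8}/8\ge1/12$, which proves the theorem. ∎

### B.4 Proof of Proposition 1

We verify the discrete forms of the facts used above.

The bound on $J_t$ gives $\langle M_tz,z\rangle\ge\|z\|^2$, so each stage has a unique bounded solution, which is causal. The equation $(M-D)f=u$ reads $f_{t-1}=J_t^\top f_t+u_t/\tau$. Its bounded solution satisfies $\|f\|_\infty\le\|u\|_\infty$. The same holds for any time shift of $M$.

The Leibniz rule becomes
$$D^j(Mf)_t=\sum_{l=0}^j\binom jl(D^lM)_{t-j+l}(D^{j-l}f)_t.$$
Only $M$ is shifted, so (13) and the bounds on the terms of (12) are unchanged.

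Use the probability weights $\varphi_t=(8\tau+1)^{-1}(1+1/(4\tau))^{-|t-t_0|}$. They satisfy $|\varphi_{t+1}-\varphi_t|\le\varphi_t/(4\tau)$. Summation by parts gives
$$\big|2\langle f,Df\rangle_\varphi-\tau^{-1}\|Df\|_\varphi^2\big|\le\tfrac14\|f\|_\varphi^2.$$
The additional term has the favorable sign in the estimate of (12). In (10) it is absorbed because $4\gamma_i^2+2\gamma_i/\tau\le q_i$ when $\gamma_i\ge4/\tau$. Lemma 2 therefore holds as stated.

Finally, $\varphi_t\ge e^{-1/8}/(9\tau)\ge1/(12\tau)$ for $|t-t_0|\le\tau/2$. Section B.3 now gives the result. ∎

### B.5 Proof of Proposition 2

Condition (5) implies $\kappa\ge1$. Hence $\|p_i(I+\gamma_iM)-I\|\le p_i\kappa(1+\gamma_i)$, and likewise for $\tilde M=-\tilde A^\top$. By (6) and (7), $\|s_i\|_\infty\le1+p_i\kappa\|\lambda_{i-1}\|_\infty$. Induction gives
$$\|s_i\|_\infty,\ \|\lambda_i\|_\infty\le m_i:=\prod_{j\le i}(3\kappa p_j).$$

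Suppose $\|\tilde\lambda_{i-1}-\lambda_{i-1}\|\le d_{i-1}\zeta$, where $d_0=0$. The difference $f=\tilde s_i-s_i$ satisfies
$$\nu_i\dot f+(I+\gamma_i\tilde M)f=\gamma_i\big(\tilde v-v-(\tilde M-M)\lambda_i\big)-\big(p_i(I+\gamma_i\tilde M)-I\big)(\tilde\lambda_{i-1}-\lambda_{i-1}).$$
The right side has norm at most $(1+\gamma_i)(m_i+p_i\kappa d_{i-1})\zeta$. Since $\zeta(u)\le e^{(t-u)/2}\zeta(t)$ for $u\le t$, and $\nu_i\le\gamma_i$,
$$\frac1{\nu_i}\int_0^te^{-(1+\gamma_i)(t-u)/\nu_i}\zeta(u)\,du\le\frac{2\zeta(t)}{1+\gamma_i}.$$
The initial condition contributes at most $m_ie^{-t}\le m_i\zeta(t)$. We may therefore take $d_i=3m_i+3p_i\kappa d_{i-1}$. This gives $d_k=3km_k\le3^km_k$. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 Two auxiliary lemmas

In both lemmas, $n=1$ and $A\equiv-1$. Thus $\lambda(t)=\int_t^\infty e^{t-u}v(u)\,du$.

**Lemma 3 (random delays).** Let $Z$ be a real random variable. For signs $(\xi_m)_{m\in\mathbb Z}$, put
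$$\xi(t)=\xi_{\lfloor t\rfloor}|\sin\pi t|,\qquad v(t)=\mathbb E_Z\,\xi(t-Z),\qquad\tilde v(t)=\mathbb E_Z\big[\xi(t-Z)\mathbf 1_{Z\ge0}\big].$$
Then $\|v-\tilde v\|_\infty\le\Pr(Z<0)$. For every causal rule that observes $\tilde v$, some choice of signs gives error at least $\frac14\mathbb E[e^{-Z}\mathbf 1_{Z\ge0}]$.

*Proof.* The first claim is immediate. For the second, draw the signs independently and uniformly. Clip the output to $[-1,1]$, which cannot increase the error. Put $\mu=\mathbb E[e^{-Z}\mathbf 1_{Z\ge0}]$.

For $t\in[m-1,m]$, the output is independent of $\xi_m$. The adjoint is linear in the signs. The coefficient of $\xi_m$ in $\lambda(t)$ is at least
$$e^{t-m}\mu\int_0^1e^{-u}\sin\pi u\,du=e^{t-m}\mu\,\frac{\pi(1+e^{-1})}{1+\pi^2}\ge0.39\,e^{t-m}\mu.$$
The expected squared error, integrated over $[m-1,m]$, is therefore at least
$$0.39^2\,\frac{1-e^{-2}}2\,\mu^2\ge\frac{\mu^2}{16}.$$
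The time averages of the squared error are bounded by $4$. The reverse Fatou lemma gives $\mathbb E\operatorname{err}^2\ge\mu^2/16$. ∎

**Lemma 4 (filters with few states).** Let $\Psi\ge1$ be nondecreasing on $[0,\infty)$, and let $W>0$. Suppose a $k$-state filter has error at most $E$ on every signal $v=\cos(\omega t)/\Psi(\omega)$ with $0<\omega\le W$. Put
$$\Psi_W(\omega)=\Psi(\min\{\omega,W\})\max\{1,\omega/W\}^k.$$
If $\Xi$ is a standard Cauchy variable and $c_0=2\log(4e)$, then
$$\log(3E)\ge-\mathbb E\log\Psi_W(|\Xi|)-c_0k\Pr(|\Xi|>W).$$

*Proof.* Let $\phi(z)=1-(1-z)\mathbf c^\top(zI-H)^{-1}\mathbf b$. Its numerator and denominator have degree at most $k$. It is bounded and holomorphic in the right half-plane, and $\phi(1)=1$. The transfer function of the error is $\phi(z)/(1-z)$, so
$$|\phi(\mathrm i\omega)|\le\sqrt2\,E\,|1+\mathrm i\omega|\,\Psi(|\omega|)\qquad(0<|\omega|\le W). \tag{14}$$
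The Poisson inequality for the subharmonic function $\log|\phi|$ gives
$$0\le\mathbb E\log|\phi(\mathrm i\Xi)|. \tag{15}$$

Let $V$ be uniform on $[-W,W]$, and let $\Xi'$ be $\Xi$ conditioned on $|\Xi|>W$. Both have density at most $1/(2\max\{W,|x|\})$. For $\Xi'$, this follows from $\arctan(1/W)\ge|x|/(1+x^2)$ when $|x|>W$.

Fix $z\in\mathbb C$ and put $m=\max\{W,|z|\}$. For $X=V$ or $X=\Xi'$, the density bound gives $\Pr(|X-z|\le um)\le2u$ for $u\le1/2$. Hence
$$\mathbb E\log|X-z|\ge\log m-\log(2e).$$
Also $|x-z|\le2m\max\{1,|x|/W\}$ for every real $x$. Apply these two bounds to each zero and each pole of $\omega\mapsto\phi(\mathrm i\omega)$. We obtain
$$\mathbb E\log|\phi(\mathrm i\Xi')|\le\mathbb E\log|\phi(\mathrm iV)|+k\,\mathbb E\log(|\Xi'|/W)+c_0k.$$
By (14) and monotonicity, the right side is at most
$$\mathbb E\log\big(\sqrt2\,E\,|1+\mathrm i\Xi'|\,\Psi_W(|\Xi'|)\big)+c_0k.$$
Use this in (15) on the event $|\Xi|>W$, and use (14) on its complement. The standard integral
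$$\mathbb E\log|1+\mathrm i\ell\,\Xi|=\log(1+\ell)\qquad(\ell\ge0) \tag{16}$$
with $\ell=1$, together with $2\sqrt2<3$, completes the proof. ∎

### C.2 Proof of Theorem 2

*Part 1.* If $\sum_j\ell_j=\infty$, the bound is zero. Otherwise let $Z=\sum_jU_j$, where the $U_j$ are independent exponential variables with means $2\ell_j$. Take $U_j=0$ when $\ell_j=0$.

Convolution with the law of $U_j$ maps a bounded continuous $f$ to a $C^1$ function $g$ with $\dot g=(f-g)/(2\ell_j)$. Thus $\|\dot g\|_\infty\le\|f\|_\infty/\ell_j$. Assign one derivative to each of the first $j$ convolutions. The signal in Lemma 3 then satisfies $\|v^{(j)}\|_\infty\le1/(\ell_1\cdots\ell_j)$, so $(-1,v)\in\mathcal C(\rho)$. Here $\tilde v=v$ and $\mathbb Ee^{-Z}=P_\infty(2)$. Lemma 3 gives the claim.

*Part 2.* Take $\Psi(\omega)=\prod_{j\ge1}\max\{1,\ell_j\omega\}$, which is finite because $\ell_j\to0$. The test signals in Lemma 4 then have profile $\rho$.

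With $W=1/\ell_k$, we have $\Psi_W(\omega)=\prod_{j\le k}\max\{1,\ell_j\omega\}$. By (16),
$$\mathbb E\log\Psi_W(|\Xi|)\le\sum_{j\le k}\log(1+\ell_j).$$
Moreover, $\Pr(|\Xi|>W)=\frac2\pi\arctan\ell_k\le u_j:=\min\{1,\ell_j\}$ for $j\le k$. Convexity of the exponential and $(1+\ell_j)u_j\le2\ell_j$ give
$$(1+\ell_j)e^{c_0u_j}\le1+2e^{c_0}\ell_j\le1+240\ell_j.$$
Lemma 4 yields $3E\ge P_k(240)$. ∎

### C.3 Proof of Corollary 1

The two bounds follow from Theorems 1 and 2. Both products vanish exactly when $\sum_j\ell_j=\infty$.

For the last statement, let $\rho_j\equiv\varrho>0$. Choose $i_0$ such that $\gamma_i\le\varrho/(48i)$ for all $i>i_0$.

Consider the property $\limsup_jb_j(f)^{1/j}\le2$. It holds for $e_0$ by (13). It passes from $e_{i-1}$ to $u=e_{i-1}+2\gamma_i\dot e_{i-1}$, because $b_j(\dot f)=(j+1)b_{j+1}(f)/\varrho$. By (6) and (12),
$$b_j(e_i)\le b_j(u)+\sum_{l<j}b_l(e_i),\qquad\text{so}\qquad b_j(e_i)\le\sum_{l\le j}2^{j-l}b_l(u).$$
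The property therefore passes to $e_i$, and so it holds for $e_{i_0}$. Lemma 1 gives, uniformly in $k$,
$$\mathcal N_{\{i_0+1,\dots,k\}}(e_{i_0})^2\le\sum_j16^{-j}b_j(e_{i_0})^2<\infty.$$
By Lemma 2, $\|e_k\|_\varphi\le C\prod_{i_0<i\le k}(1+\gamma_i/5)^{-1}$, with $C$ independent of $k$ and $t_0$. This tends to zero because $\sum_i\gamma_i=\infty$. ∎

## D Proof of Theorem 3

*Part 1.* On the strip, $\operatorname{Re}\langle Mz,z\rangle\ge\|z\|^2$, as one sees by applying Definition 3 to $\bar z$. By Section A, each $e_i$ and its derivative are bounded and holomorphic there. Equation (4) holds on the strip, and $\|\lambda\|\le1$.

For a function $f$ on the strip, put
$$m_T(f;y)=\frac1T\int_0^T\|f(t+\mathrm iy)\|^2dt.$$
Let $f$ be holomorphic, with $f$ and $f'$ bounded. We have $\partial_t\|f\|^2=2\operatorname{Re}\langle f,f'\rangle$ and $(\partial_t^2+\partial_y^2)\|f\|^2=4\|f'\|^2$. Therefore, for real $c$ and uniformly in $y$,
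$$\partial_y^2m_T(f;y)=4m_T(f';y)+O(1/T), \tag{17}$$
$$m_T(f+cf';y)=\Big(1+\frac{c^2}4\partial_y^2\Big)m_T(f;y)+O(1/T). \tag{18}$$

Let $w_i$ be the probability density on $(-r,r)$ proportional to $\cos^{2i}(y/a)$. Since $r/a=\pi/2$, both $w_i$ and $w_i'$ vanish at $\pm r$ when $i\ge1$. Direct differentiation gives
$$\Big(1+\frac{a^2}{4i^2}\partial_y^2\Big)\cos^{2i}(y/a)=\frac{2i-1}{2i}\cos^{2i-2}(y/a).$$
As $\int w_i''=0$, the normalizations agree, and $w_i+\frac{a^2}{4i^2}w_i''=w_{i-1}$.

Now $\gamma_i+\nu_i=a/i$, so the right side of (4) is $u=e_{i-1}+(a/i)e_{i-1}'$. Integrate (18) against $w_i$ and integrate by parts twice:
$$\int w_i\,m_T(u;y)\,dy=\int w_{i-1}\,m_T(e_{i-1};y)\,dy+O(1/T).$$
On each horizontal line, (4) gives
$$\operatorname{Re}\langle u,e_i\rangle\ge(1+\gamma_i)\|e_i\|^2+\frac{\nu_i}2\partial_t\|e_i\|^2.$$
Averaging and applying Young's inequality yields $(1+\gamma_i)^2m_T(e_i;y)\le m_T(u;y)+O(1/T)$. By induction,
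$$\int w_k\,m_T(e_k;y)\,dy\le\prod_{i\le k}(1+\gamma_i)^{-2}+O(1/T).$$

By (17), $m_T(e_k;y)+Cy^2/T$ is convex in $y$ for some $C$ independent of $T$. Since $w_k$ is even, Jensen's inequality bounds $m_T(e_k;0)$ by the last integral plus $O(1/T)$. Let $T\to\infty$. Finally, the product in the theorem equals $\Gamma(2+a)\Gamma(k+2)/\Gamma(k+2+a)$, which gives its asymptotic form.

*Part 2.* Apply Lemma 4 with $\Psi(\omega)=e^{r\omega}$ and $W=k$. The test signals are bounded by one on the strip. We have $\Pr(|\Xi|>k)\le2/(\pi k)$, and
$$\mathbb E\log\Psi_W(|\Xi|)\le a\int_0^k\frac{\omega\,d\omega}{1+\omega^2}+a+\frac{2k}\pi\int_k^\infty\frac{\log(\omega/k)}{\omega^2}d\omega=\frac a2\log(1+k^2)+a+\frac2\pi.$$
Hence $E\ge c_rk^{-a}$.

*Part 3.* Here $p_i=i+1$. For large $b$, the stated $k$ satisfies $\prod_{i\le k}(9\kappa p_i)\le b^k\le e^{b/2}$. Part 1 and Proposition 2 bound the error by $O(k^{-a})+e^{-b/2}=b^{-a+o(1)}$.

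For the lower bound, fix $a'>a$. Let $Z$ have distribution function $\exp(-be^{-t/a'})$ and density $\psi$. Then $\Pr(Z<0)=e^{-b}$. The substitution $u=be^{-t/a'}$ gives
$$\int_{\mathbb R}|\psi(t+\mathrm iy)|\,dt=\frac1{\cos(y/a')}\quad(|y|\le r),\qquad\mathbb E[e^{-Z}\mathbf 1_{Z\ge0}]=b^{-a'}\int_0^bu^{a'}e^{-u}du.$$
Multiply the signals $v=\xi*\psi$ and $\tilde v$ of Lemma 3 by $\cos(r/a')>0$. The first identity shows that $(-1,v)\in\mathcal H(r)$. The observation error is at most $e^{-b}$. By Lemma 3, rescaled, and the second identity, every causal rule has worst-case error $\Omega(b^{-a'})$. This holds for every $a'>a$. ∎

## E Proofs for Section 4.4

### E.1 Proof of Proposition 3

We use the classical majorant method; see Komatsu (1980) for regularity results of this type.

Since $\langle F(h,x,\theta),h\rangle\le-\|h\|^2+2L\|h\|$, the ball $\|h\|\le2L$ is invariant. Any two trajectories in it approach each other at rate one. The solutions started from zero at times tending to $-\infty$ therefore converge to the unique trajectory on $\mathbb R$ in this ball. Its derivatives of every order $j$ with $\rho_j>0$ are bounded, by (1) and induction.

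Let $z=(h,x)$. For $J$ with $\rho_J>0$, put
$$[f]_J=\sum_{j=1}^J\frac{\vartheta^jR_j}{j!}\|f^{(j)}\|_\infty,\qquad[f]_0=0.$$
Then $[x]_J\le2\vartheta$. For a smooth map $\Phi$, Faà di Bruno's formula reads
$$\frac{(\Phi\circ z)^{(j)}}{j!}=\sum_{m=1}^j\frac1{m!}\sum_{\substack{j_1+\dots+j_m=j\\ j_1,\dots,j_m\ge1}}\mathrm d^m\Phi(z)\Big[\frac{z^{(j_1)}}{j_1!},\dots,\frac{z^{(j_m)}}{j_m!}\Big].$$

Apply it to $\dot h=F(z)$. The term $m=1$ contributes $Ah^{(j)}+\partial_xF\,x^{(j)}$, and the other terms involve only derivatives of order below $j$. By (6) and $R_j\le R_{j_1}\cdots R_{j_m}$,
$$[z]_J\le[h]_J+[x]_J\le4L\vartheta+\sum_{m\ge2}\big(L[z]_{J-1}\big)^m.$$
If $[z]_{J-1}\le8L\vartheta=1/(4L^2)$, the last sum is at most $128L^4\vartheta^2=4L\vartheta$. Induction gives $L[z]_J\le1/(4L)$ for all $J$.

Now apply the formula to $\Phi=\partial_hF$ and $\Phi=\nabla_hG$. We obtain
$$[A]_J,\ [v]_J\le L\sum_{m\ge1}(m+1)(4L)^{-m}\le1.$$
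Each term of $[A]_J$ and $[v]_J$ is therefore at most one. This is the profile bound for $\vartheta\rho$. ∎

### E.2 Proof of Corollary 2

Let $(A,v,\lambda)$ belong to the trajectory of Proposition 3. Let $(\tilde A,\tilde v)$ and $B$ belong to the trajectory started at $h(0)=0$. The states differ by at most $2Le^{-t}$, so
$$\|\tilde A-A\|+\|\tilde v-v\|\le8L^3e^{-t}.$$

The exact gradient is $\frac1T\int_0^TB^\top\bar\lambda\,dt$, where $-\dot{\bar\lambda}=\tilde A^\top\bar\lambda+\tilde v$ and $\bar\lambda(T)=0$. Variation of constants gives $\|\bar\lambda\|\le1$ and
$$\|\bar\lambda(t)-\lambda(t)\|\le e^{-(T-t)}+4L^3e^{-t}.$$
The integral of the right side over $[0,T]$ is at most $5L^3$.

Proposition 2 applies with $\kappa=L$, $p_i=2$, $\eta=0$ and $K=8L^3$. It gives
$$\int_{T_0}^T\|\tilde\lambda_k-\lambda_k\|\,dt\le16L^3(18L)^ke^{-T_0/2}\le16L^3.$$
Theorem 1 gives $\int_{T_0}^T\|\lambda_k-\lambda\|\,dt\le4TP_k(\vartheta/240)$. The skipped interval contributes $\int_0^{T_0}\|\bar\lambda\|\,dt\le T_0$. Adding these four bounds and multiplying by $L_B/T$ proves the first claim.

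For the second claim, note that $\|\hat g\|\le L_B+\varepsilon$ and $\|\mathbb E[\hat g\mid\theta_m]-\nabla\mathcal L(\theta_m)\|\le\varepsilon$. Smoothness and Young's inequality give
$$\mathbb E\mathcal L(\theta_{m+1})\le\mathbb E\mathcal L(\theta_m)-\frac\alpha2\mathbb E\|\nabla\mathcal L(\theta_m)\|^2+\frac\alpha2\varepsilon^2+\frac{\Lambda\alpha^2}2(L_B+\varepsilon)^2.$$
Sum over $m<N$ and divide by $\alpha N/2$. ∎
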